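\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{algorithm}{Algorithm}

\title{A short proof of the oracle property of CorrConf\\
in high dimensional correlated Gaussian data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
CorrConf, a method due to McKennan and Nicolae, estimates latent confounding factors from $p$ responses measured on $n$ correlated samples. Their main theorem says that generalized least squares with the estimated factors is asymptotically as accurate as it is with the true ones. It assumes a known, fixed number of factors, sparse main effects, Gaussian residuals with well conditioned and linearly parametrized covariances, and that $n/p$ and $n^{3/2}/(p\gamma)$ tend to zero, where the weakest factor's strength $\gamma$ is bounded away from zero. We give a short, self-contained proof. It rests on two facts: the de-biased estimate of the factors has a one-line closed form, and a rank argument shows that one variance update is accurate to order $n^{-1}$. The factor strengths need not be distinct or of the same order. We prove the theorem with errors standardized by the oracle variance. The original, unstandardized form follows when the factor matrix has norm $O(n^{1/2})$, a condition that the original proof uses tacitly and that cannot simply be dropped.
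\end{abstract}

\noindent\textit{Keywords:} Latent factors, confounding, correlated samples, restricted maximum likelihood, generalized least squares

\section{Introduction}

Gene expression and DNA methylation studies often measure the same person at several ages or in several tissues, or measure people who are related. The samples are then correlated. They are also affected by unrecorded variables, such as batch and cell composition, which bias the estimated effect of any covariate they are associated with. For independent samples there are many ways to estimate and adjust for these variables \citep{LS08,GS12,SZO12}. \citet{WZHO17} showed that the adjustment can be asymptotically free of cost when the latent factors are strong, and \citet{MN19} introduced a bias correction that extends this to weak factors.

\citet{MN18}, henceforth MN, treated correlated samples. Their algorithm ICaSE alternates between weighted principal components and restricted maximum likelihood (REML) to estimate the part of the latent matrix $C$ that is orthogonal to the observed design $X$. Their method CorrConf then recovers the rest of $C$ by a bias-corrected regression. Their main result, Theorem~3, states that inference on the effect of $X$ with the resulting $\hat C$ is asymptotically the same as inference with $C$. Its proof expands each sample eigenvector and eigenvalue, carries the expansions through the score, Hessian and optimality conditions of two constrained likelihood problems, and analyses the two parts of $\hat C$ separately.

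Our goal is to prove this theorem, for the same estimators, by a much shorter route. We use three observations.
\begin{enumerate}[label=(\roman*)]
\item Once at least as many principal components as there are factors have been removed, with any well conditioned weighting, what is left of the signal has bounded rank and is no larger in order than the noise. One global inequality for the REML criterion then gives the rate $n^{-1}$ for the variance parameters, before anything is known about the eigenvectors.
\item The two parts of $\hat C$ and the bias correction combine into the identity $\hat C\Lambda=(S-G)A$. Here $S$ is the between-sample second moment matrix, $G$ is the fitted noise covariance, $A$ holds the principal component weights and $\Lambda$ is diagonal. The bias-corrected regression therefore needs no analysis of its own.
\item Inference depends only on the column space of $\hat C$. In a suitable basis, the identity expresses $\hat C$ as the regression of the data on the true loadings plus an explicit remainder. No individual eigenvector is ever approximated.
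\end{enumerate}
The argument also gives MN's Theorem~1, on the accuracy of ICaSE. We do not consider their Theorem~2, on choosing the number of factors, which their Theorem~3 takes as known.

Several ingredients are borrowed. Expanding an eigenvector equation up to a change of basis is the method of \citet{B03}, and \citet{BN20} stressed that a good choice of basis shortens proofs. Subtracting a noise estimate from $S$ appears in \citet{L11}, and our subspace bound is the argument of \citet{DK70}. From MN we take two ideas: that terms of bounded rank and norm barely affect the likelihood, and that the response being tested should be separated from all the others. \citet{MN19}, for independent samples, and \citet{M20}, for a related factor analysis of dependent samples, already allow factors of very different strengths. What we add is (i), (ii) and the resulting proof. We know of no shorter one. Our comparisons and theorem numbers refer to the 2018 preprint of MN, and not to the supplements of its journal version or of \citet{M20}.

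Section~\ref{sec:setup} defines the model and the estimators, Section~\ref{sec:theory} states the results and Section~\ref{sec:disc} discusses their limits. Complete proofs are in the Supplement that follows the references.

\section{Notation and problem set-up}\label{sec:setup}

\subsection{Notation}

We write $\norm{\cdot}$ for the Euclidean and operator norms and $\norm{\cdot}_F$ for the Frobenius norm. For a matrix $D$, $P_D$ is the orthogonal projection onto its column space, $P_D^\perp=I-P_D$, and $Q_D$ has orthonormal columns with $Q_DQ_D^T=P_D^\perp$. The symbols $O_P$ and $o_P$ applied to a matrix refer to its operator norm. We write $x\lesssim y$ if $x$ is at most $y$ times a constant that does not depend on $n$ or $p$, and $x\asymp y$ if $x\lesssim y\lesssim x$. ``With high probability'' means with probability tending to one as $n\to\infty$.

\subsection{A model for the data}

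For units $g=1,\ldots,p$ we observe
\begin{equation}\label{eq:model}
y_g=X\beta_g+C\ell_g+e_g,\qquad e_g\sim N(0,V_g),\qquad V_g=V(v_g),\qquad V(\theta)=\sum_{j=1}^b\theta_jB_j ,
\end{equation}
where the $e_g$ are independent. The design $X\in\R^{n\times d}$ and the symmetric matrices $B_j$ are known, $C\in\R^{n\times K}$ is unknown and non-random, and each $v_g$ lies in a known convex polyhedral cone $\Theta\subseteq\R^b$. The integers $b,d,K\geq1$ are fixed. Stacking the units as rows gives $Y=\beta X^T+LC^T+E$. Put
\begin{gather*}
Q=Q_X,\qquad C_\perp=Q^TC,\qquad W(\theta)=Q^TV(\theta)Q,\qquad S=p^{-1}Y^TY,\qquad \Psi=p^{-1}L^TL,\\
\bar\theta=p^{-1}\sum_g v_g,\qquad \bar V=V(\bar\theta),\qquad \bar W=W(\bar\theta).
\end{gather*}
The strength of the weakest factor is $\gamma=(n-d)\lambda_{\min}(\Psi)$, which MN call $\gamma_K$.

\subsection{The estimators}

For a design $D$ of full column rank and a second moment matrix $\Sigma$, REML minimizes
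\[
\cL(\theta;D,\Sigma)=\log\det\{Q_D^TV(\theta)Q_D\}+\Tr\{\Sigma\,\Pi_D(\theta)\},\qquad
\Pi_D(\theta)=Q_D\{Q_D^TV(\theta)Q_D\}^{-1}Q_D^T .
\]
Let $U_k(\theta)$ hold the $k$ leading right singular vectors of $YQW(\theta)^{-1/2}$, and set $C_k(\theta)=W(\theta)^{1/2}U_k(\theta)$.

\begin{algorithm}[ICaSE]\label{alg:icase}
Let $\hat\theta^{(0)}$ minimize $\cL(\theta;X,S)$ over $\{\theta\in\Theta:W(\theta)\succ0\}$. For $k=1,2,\ldots$,
\begin{enumerate}[label=(\arabic*),nosep]
\item form the design $D_k=\bigl(X,\;QC_k(\hat\theta^{(k-1)})\bigr)$;
\item let $\hat\theta^{(k)}$ minimize $\cL(\theta;D_k,S)$;
\item estimate $C_\perp$ by $\hat C_\perp^{(k)}=C_k(\hat\theta^{(k)})$.
\end{enumerate}
\end{algorithm}

Take $k=K$ and write $\hat C_\perp=\hat C_\perp^{(K)}$, $G=V(\hat\theta^{(K)})$ and $\hat W=Q^TGQ$. CorrConf computes
\begin{subequations}\label{eq:corrconf}
\begin{align}
\hat L&=YQ\hat W^{-1}\hat C_\perp(\hat C_\perp^T\hat W^{-1}\hat C_\perp)^{-1},\qquad
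Y_1=YG^{-1}X(X^TG^{-1}X)^{-1},\\
\hat\Omega&=Y_1^T\hat L\bigl\{\hat L^T\hat L-p(\hat C_\perp^T\hat W^{-1}\hat C_\perp)^{-1}\bigr\}^{-1},\\
\hat C&=X\hat\Omega+GQ\hat W^{-1}\hat C_\perp .
\end{align}
\end{subequations}
MN write $\theta=\delta^2\tau$ with $\det W(\tau)=1$, and multiply $\hat C_\perp$ by a positive scalar. This multiplies $\hat C$ by the same scalar and changes none of the estimates that follow.

Finally, fix a unit $g$ and let $\hat D=(X,\hat C)$. Let $\hat v_g$ minimize $\cL(\theta;\hat D,y_gy_g^T)$ and set $\hat V_g=V(\hat v_g)$. The estimate $\hat\beta_g$ consists of the first $d$ entries of $(\hat D^T\hat V_g^{-1}\hat D)^{-1}\hat D^T\hat V_g^{-1}y_g$, and $\hat M_n$ is the leading $d\times d$ block of $(n^{-1}\hat D^T\hat V_g^{-1}\hat D)^{-1}$. Since $Q^T\hat C=\hat C_\perp$, block inversion gives MN's expression
\[
\hat M_n=(n^{-1}X^T\hat V_g^{-1}X)^{-1}+\hat\Omega_g\{n^{-1}\hat C_\perp^TW(\hat v_g)^{-1}\hat C_\perp\}^{-1}\hat\Omega_g^T,
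\]
where $\hat\Omega_g=(X^T\hat V_g^{-1}X)^{-1}X^T\hat V_g^{-1}\hat C$. The oracle quantities $\hat\beta_g^{\rm or}$ and $M_n$ are defined in the same way with the true $C$ and $V_g$, so that $n^{1/2}(\hat\beta_g^{\rm or}-\beta_g)\sim N(0,M_n)$ exactly.

\section{Accuracy of the estimates for $C$ and $\beta_g$}\label{sec:theory}

\subsection{Assumptions}

Throughout, $c>0$ is a constant that does not depend on $n$ or $p$.

\begin{assumption}\label{as:model}\leavevmode
\begin{enumerate}[label=(\alph*),nosep]
\item $V_g\succeq c^{-1}I_n$, $|v_{g,j}|\leq c$ and $\norm{B_j}\leq c$ for all $g$ and $j$.
\item $\norm{V(x)}_F^2\geq c^{-1}n\norm{x}^2$ for all $x\in\R^b$.
\item The eigenvalues of $n^{-1}X^TX$ and $n^{-1}C_\perp^TC_\perp$ lie in $[c^{-1},c]$.
\item The entries of $L$ lie in $[-c,c]$, $\gamma\geq c^{-1}$, $n/p\to0$ and $n^{3/2}/(p\gamma)\to0$.
\end{enumerate}
\end{assumption}

\begin{assumption}\label{as:reml}
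The estimates $\hat\theta^{(k)}$, $k\geq1$, and $\hat v_g$ minimize their criteria over sets containing $\bar\theta$ and $v_g$, respectively. With high probability they lie in
\[
\Theta_*=\{\theta\in\Theta:\norm{\theta}\leq2bc,\ V(\theta)\succeq(2c)^{-1}I_n\}.
\]
\end{assumption}

\begin{assumption}\label{as:sparse}
$\max_g\norm{\beta_g}\leq c$, and the fraction $s$ of units with $\beta_g\neq0$ is $o(\gamma n^{-3/2})$.
\end{assumption}

These follow from the hypotheses of MN's Theorem~3 once $c$ is large enough. Only two points need comment. MN's Hessian condition, their Assumption~2(b), says that $n^{-1}\norm{\bar V^{-1/2}V(x)\bar V^{-1/2}}_F^2\gtrsim\norm{x}^2$, which gives item (b). Their Assumption~1(b) makes $n^{-1}C_\perp^T\bar W^{-1}C_\perp$ a multiple of $I_K$ of order one, which gives the second half of item (c). We do not use their gaps between successive factor strengths, their bound on the ratio of the largest strength to the smallest, or their assumption that the expected log-likelihoods converge.

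\subsection{One variance update is enough}

\begin{theorem}\label{th:icase}
Suppose model \eqref{eq:model} and Assumptions~\ref{as:model} and \ref{as:reml} hold. For each fixed $k\geq K$,
\begin{subequations}
\begin{align}
\norm{\hat\theta^{(k)}-\bar\theta}&=O_P(n^{-1}),\label{eq:theta}\\
\norm{P^\perp_{\hat C_\perp^{(k)}}P_{C_\perp}}_F^2&=O_P\{n/(p\gamma)+(n\gamma)^{-2}\}.\label{eq:space}
\end{align}
\end{subequations}
\end{theorem}

This contains MN's Theorem~1. Indeed, $\delta^2=\{\det W(\theta)\}^{1/(n-d)}$ and $\tau=\theta/\delta^2$ are uniformly Lipschitz on $\Theta_*$, and for $k=K$ the left side of \eqref{eq:space} equals $\norm{P_{\hat C_\perp}-P_{C_\perp}}_F^2/2$. The proof applies equally if $\hat\theta^{(k-1)}$ is replaced by an arbitrary point of $\Theta_*$, so the rates do not depend on the warm start.

\subsection{A closed form for the de-biased estimate of $C$}

Let $U=U_K(\hat\theta^{(K)})$, and define
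\begin{equation}\label{eq:A}
A=Q\hat W^{-1/2}U,\qquad \Lambda=A^T(S-G)A .
\end{equation}
The columns of $U$ are the $K$ leading eigenvectors of $\hat W^{-1/2}Q^T(S-G)Q\hat W^{-1/2}$, and $\Lambda$ is the diagonal matrix of the corresponding eigenvalues.

\begin{proposition}\label{pr:identity}
If $G\succ0$ and $\Lambda$ is invertible, then $\hat C$ in \eqref{eq:corrconf} is well defined and
\[
\hat C\Lambda=(S-G)A .
\]
\end{proposition}

The identity explains why the method works. Subtracting $G$ removes the average noise from $S$, and $X^TA=0$, so for sparse $\beta$ the right side should be close to $C\Psi C^TA$. The columns of that matrix lie in the column space of $C$. The next lemma makes this precise.

\begin{lemma}\label{le:R}
Suppose model \eqref{eq:model} and Assumptions~\ref{as:model}--\ref{as:sparse} hold, and fix $g$. With high probability $\hat C$ is well defined, and there is an invertible $K\times K$ matrix $H$ such that $R=\hat CH-C$ satisfies
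\[
\norm{R}=o_P(n^{1/4}),\qquad
\sup_{\theta\in\Theta_*}\norm{(X,\,P_X^\perp C,\,e_g)^TV(\theta)^{-1}R}=o_P(n^{1/2}).
\]
\end{lemma}

\subsection{Inference on the main effect}

\begin{theorem}\label{th:main}
Suppose model \eqref{eq:model} and Assumptions~\ref{as:model}--\ref{as:sparse} hold and $K$ is known. For each fixed $g$,
\begin{subequations}
\begin{align}
\norm{\hat V_g-V_g}&=O_P(n^{-1/4}),\label{eq:mainV}\\
n^{1/2}M_n^{-1/2}(\hat\beta_g-\hat\beta_g^{\rm or})&=o_P(1),\label{eq:mainb}\\
\norm{M_n^{-1/2}\hat M_nM_n^{-1/2}-I_d}&=o_P(1).\label{eq:mainM}
\end{align}
\end{subequations}
If in addition $\norm{C}=O(n^{1/2})$, then for some $\xi\sim N(0,I_d)$,
\begin{equation}\label{eq:MN}
n^{1/2}(\hat\beta_g-\beta_g)=\hat M_n^{1/2}\xi+o_P(1),\qquad\norm{\hat M_n-M_n}=o_P(1).
\end{equation}
\end{theorem}

Relations \eqref{eq:mainV} and \eqref{eq:MN} give all the conclusions of MN's Theorem~3. MN do not list the bound on $\norm{C}$, which amounts to bounding the coefficient $\Omega$ in the regression of $C$ on $X$. They use it in the proof of their Lemma~1, where an error of size $o_P(n^{-1/2})$ is multiplied by $\Omega$.

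Some such bound is needed for \eqref{eq:MN}. Take $b=d=K=1$, $B_1=I_n$, $p=n^2$, $\beta=0$, and let all entries of $X$ and $L$ be one. Let $C=nX+C_0$, where $X^TC_0=0$ and $\norm{C_0}^2=n-1$. Give every unit variance one, except that $v_g$ is either $1$ or $1+n^{-1/2}$. Both models meet MN's stated conditions. Since $M_n=v_g\{1+n^3/(n-1)\}$, their values of $M_n$ differ by more than $n^{3/2}$. But the Kullback--Leibler divergence between the two laws of $Y$ is $(n/2)\{n^{-1/2}-\log(1+n^{-1/2})\}\leq1/4$, so by Pinsker's inequality they cannot be distinguished with vanishing error. Hence no estimator is within $o_P(1)$ of $M_n$ under both. The standardized relations \eqref{eq:mainb} and \eqref{eq:mainM} need no bound on $\Omega$, and they imply that $n(\hat\beta_g-\beta_g)^T\hat M_n^{-1}(\hat\beta_g-\beta_g)$ converges in law to $\chi^2_d$.

\section{Discussion}\label{sec:disc}

The proof separates the roles of the assumptions. The rate \eqref{eq:theta} comes from the bounded rank of the signal and from $n\lesssim p$. The condition $n^{3/2}/(p\gamma)\to0$ makes the relative error in $\hat C$ smaller than $n^{-1/4}$, so that products of two errors are negligible. Sparsity is used only to keep $\beta$ from leaking into $\hat C$.

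The results are asymptotic, concern one unit at a time, and keep MN's restrictions to independent Gaussian units and fixed $b$, $d$ and $K$. Theorem~\ref{th:icase} allows too many factors to be fitted, but Theorem~\ref{th:main} does not. With extra factors $\Lambda$ has entries near zero, and our argument would not control its inverse.

\newpage
\setcounter{equation}{0}\setcounter{lemma}{0}\setcounter{subsection}{0}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thelemma}{S\arabic{lemma}}
\renewcommand{\thesubsection}{S\arabic{subsection}}

\section*{Supplementary Material}

\subsection{Preliminaries}\label{ss:prelim}

Assumption~\ref{as:model} is in force throughout. Put $\eta=\{n/(p\gamma)\}^{1/2}=o(n^{-1/4})$ and $N=p^{-1}E^TE$.

\paragraph{The covariance model.}
The set $\Theta_*$ is convex and contains $\bar\theta$ and every $v_g$. On it, the eigenvalues of $V(\theta)$, and hence of every $Q_D^TV(\theta)Q_D$, lie between two positive constants. So $V(\theta)^{-1}$ and $\Pi_D(\theta)$ are Lipschitz in $\theta$ in operator norm, uniformly in $n$ and $D$. For $V=V(\theta)\succ0$, the columns of $V^{1/2}Q_D$ and $V^{-1/2}D$ span orthogonal complements, which gives the usual formula
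\begin{equation}\label{eq:Pi}
\Pi_D(\theta)=V^{-1}-V^{-1}D(D^TV^{-1}D)^{-1}D^TV^{-1}.
\end{equation}
If $D$ has a fixed number $r$ of columns, Assumption~\ref{as:model}(b) gives, for large $n$,
\begin{equation}\label{eq:ident}
\norm{Q_D^TV(x)Q_D}_F^2\geq\norm{V(x)}_F^2-2r\norm{V(x)}^2\gtrsim n\norm{x}^2\qquad(x\in\R^b).
\end{equation}

\paragraph{The noise.}
For a non-random unit vector $u$ and non-random matrices $\Phi$ of the appropriate sizes, independence of the rows and the variance formula for Gaussian quadratic forms give
\begin{equation}\label{eq:mom}
\E\norm{u^TE^T\Phi}^2\lesssim\norm{\Phi}_F^2,\qquad
\E\norm{E^T\Phi}_F^2\lesssim n\norm{\Phi}_F^2,\qquad
\Var(e_i^T\Phi e_i)\lesssim\norm{\Phi}_F^2 .
\end{equation}
We also have
\begin{equation}\label{eq:N}
\norm{N-\bar V}=O_P\{(n/p)^{1/2}\},\qquad \norm{E^TP_LE}=O_P(n).
\end{equation}
The second bound is \eqref{eq:mom} with $\Phi=P_L$. For the first, $u^T(N-\bar V)u$ is an average of $p$ independent centred $\chi^2_1$ variables with bounded weights. By Bernstein's inequality, its absolute value exceeds $t\leq1$ with probability at most $2\exp(-c'pt^2)$ for a constant $c'>0$. The unit sphere has a $1/4$-net with at most $9^n$ points, and the norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on the net \citep[Lemmas 5.2 and 5.4, Corollary 5.17]{V12}. A union bound, with $t$ a large multiple of $(n/p)^{1/2}$, proves the claim.

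\paragraph{Regression on the true loadings.}
Let $L^+=L(L^TL)^{-1}$, so that $\norm{L^+}^2=\norm{(L^TL)^{-1}}\leq\eta^2$. Define
\begin{equation}\label{eq:Co}
C_\circ=Y^TL^+=C+X\beta^TL^++E^TL^+ .
\end{equation}
By \eqref{eq:mom}, $Q^TC_\circ=C_\perp+O_P(n^{1/2}\eta)$. Its singular values are therefore of order $n^{1/2}$ with high probability. Since $P_LY=LC_\circ^T$ and $P_L^\perp Y=P_L^\perp(\beta X^T+E)$,
\begin{equation}\label{eq:split}
SQ=\bigl(C_\circ\Psi C_\circ^T+N-p^{-1}E^TP_LE+p^{-1}X\beta^TP_L^\perp E\bigr)Q .
\end{equation}

The first of two elementary lemmas lets us substitute a data-dependent $\theta$ into $V(\theta)^{-1}$.

\begin{lemma}\label{le:unif}
Let $\varphi$ be a random linear functional on $n\times n$ matrices with $\E|\varphi(\Phi)|\leq\sigma_n\norm{\Phi}$ for every non-random $\Phi$. Then the supremum norm and the Lipschitz constant of $\theta\mapsto\varphi\{V(\theta)^{-1}\}$ on $\Theta_*$ are both $O_P(\sigma_n)$.
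\end{lemma}

\begin{proof}
Cover $\Theta_*$ by a bounded number of open balls of radius $\rho=(4bc^2)^{-1}$ with centres in $\Theta_*$. For a centre $\theta_0$, $V_0=V(\theta_0)$ and $\norm{t}<\rho$, the Neumann series gives
\[
\varphi\{V(\theta_0+t)^{-1}\}=\sum_{r\geq0}(-1)^r\sum_{j_1,\ldots,j_r}t_{j_1}\cdots t_{j_r}\,
\varphi(V_0^{-1}B_{j_1}V_0^{-1}\cdots B_{j_r}V_0^{-1}).
\]
The expected absolute values of the $b^r$ coefficients of degree $r$ sum to at most $2c\sigma_n(2bc^2)^r=2c\sigma_n(2\rho)^{-r}$. On the ball, a monomial of degree $r$ and its gradient are bounded by $\rho^r$ and $r\rho^{r-1}$. So the suprema of the function and of its gradient have expectation at most $2c\sigma_n\sum_r2^{-r}(1+r/\rho)\lesssim\sigma_n$. Sum over the balls, and use Markov's inequality and the convexity of $\Theta_*$.
\end{proof}

The second lemma is deterministic, so $D$ and $\Sigma$ may depend on the data in any way. It serves for both REML problems, whether or not a constraint is active.

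\begin{lemma}\label{le:reml}
Let $\theta,\theta_*\in\Theta_*$ and let $D$ have a fixed number of columns. If $\cL(\theta;D,\Sigma)\leq\cL(\theta_*;D,\Sigma)$ and $n$ is large, then
\[
n\norm{\theta-\theta_*}^2\lesssim\bigl|\Tr[\{\Sigma-V(\theta_*)\}\{\Pi_D(\theta)-\Pi_D(\theta_*)\}]\bigr| .
\]
\end{lemma}

\begin{proof}
Let $J=Q_D^TV(\theta)Q_D$ and $J_*=Q_D^TV(\theta_*)Q_D$, and let $\mu_i$ be the eigenvalues of $J^{-1/2}J_*J^{-1/2}$. Then
\[
\cL(\theta;D,\Sigma)-\cL(\theta_*;D,\Sigma)=\sum_i(\mu_i-1-\log\mu_i)+\Tr[\{\Sigma-V(\theta_*)\}\{\Pi_D(\theta)-\Pi_D(\theta_*)\}].
\]
The left side is at most zero. The $\mu_i$ lie in a fixed compact subset of $(0,\infty)$, so by \eqref{eq:ident},
\[
\sum_i(\mu_i-1-\log\mu_i)\gtrsim\sum_i(\mu_i-1)^2=\norm{J^{-1/2}(J_*-J)J^{-1/2}}_F^2\gtrsim n\norm{\theta-\theta_*}^2.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{th:icase}}\label{ss:icase}

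\paragraph{The variance parameters.}
Write $D=D_k$, $\hat\theta=\hat\theta^{(k)}$ and $W_0=W(\hat\theta^{(k-1)})$. We first show that
\begin{equation}\label{eq:resid}
\norm{Q_D^TSQ_D}=O_P(1).
\end{equation}
Suppose $\hat\theta^{(k-1)}\in\Theta_*$. Assumption~\ref{as:reml} ensures this unless $k=K=1$, a case that Section~\ref{ss:start} completes. A vector orthogonal to $D$ has the form $Qx$, where $W_0^{1/2}x$ is orthogonal to the $k$ leading right singular vectors of $YQW_0^{-1/2}$. That matrix differs from $EQW_0^{-1/2}$ by one of rank at most $K\leq k$. By Weyl's inequality, its $(k+1)$th singular value is at most $\norm{EQW_0^{-1/2}}$. Hence
\[
\norm{YQx}\leq\norm{EQW_0^{-1/2}}\,\norm{W_0^{1/2}x}\lesssim\norm{E}\,\norm{x},
\]
and \eqref{eq:resid} follows because $p^{-1}\norm{E}^2=\norm{N}=O_P(1)$.

Now let $h=\norm{\hat\theta-\bar\theta}$, $\Phi_1=\Pi_D(\hat\theta)-\Pi_D(\bar\theta)$ and $\Phi_2=V(\hat\theta)^{-1}-\bar V^{-1}$. Both matrices have norm $\lesssim h$. Lemma~\ref{le:reml} gives
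\[
nh^2\lesssim|\Tr\{(S-N)\Phi_1\}|+|\Tr\{(N-\bar V)(\Phi_1-\Phi_2)\}|+|\Tr\{(N-\bar V)\Phi_2\}| .
\]
Each term is $h\,O_P(1)$. The first involves $S-N$ only through $Q_D^T(S-N)Q_D$, which has rank at most $2K$ and, by \eqref{eq:resid}, norm $O_P(1)$. In the second, $\Phi_1-\Phi_2$ has rank at most $2(d+k)$ by \eqref{eq:Pi}. For the third, apply Lemma~\ref{le:unif} to $\varphi(\Phi)=\Tr\{(N-\bar V)\Phi\}$, for which \eqref{eq:mom} gives $\sigma_n\lesssim(n/p)^{1/2}$. Thus $h=O_P(n^{-1})$, which is \eqref{eq:theta}.

\paragraph{The subspace.}
In this paragraph define $G$, $\hat W$, $U=U_K(\hat\theta)$, $A$ and $\Lambda$ from $\hat\theta=\hat\theta^{(k)}$. For $k=K$ these are the matrices in \eqref{eq:A}. Let
\[
\Delta=(N-\bar V)+(\bar V-G)-p^{-1}E^TP_LE,\qquad F=\hat W^{-1/2}Q^TC_\circ,\qquad \epsilon=\eta+(n\gamma)^{-1}.
\]
By \eqref{eq:N} and \eqref{eq:theta}, $\norm{\Delta}=O_P\{(n/p)^{1/2}+n^{-1}\}=O_P(\gamma\epsilon)$. By \eqref{eq:split}, $U$ and $\Lambda$ hold the $K$ leading eigenvectors and eigenvalues of
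\[
F\Psi F^T+\tilde\Delta,\qquad \tilde\Delta=\hat W^{-1/2}Q^T\Delta Q\hat W^{-1/2}.
\]
With high probability the singular values of $F$ are of order $n^{1/2}$, so the $K$th eigenvalue of $F\Psi F^T$ is $\gtrsim\gamma$. As $\epsilon\to0$, Weyl's inequality gives $\lambda_{\min}(\Lambda)\gtrsim\gamma$ with high probability. The eigenvector equation implies $P_F^\perp U\Lambda=P_F^\perp\tilde\Delta U$, and so
\[
U=FT+O_P(\epsilon),\qquad T=(F^TF)^{-1}F^TU=O_P(n^{-1/2}).
\]
Multiply this on the left by $\hat W^{1/2}$, and separately by $U^T$, noting that $U^TU=I_K$ and $U^TF=A^TC_\circ$. We obtain
\begin{equation}\label{eq:sub}
\hat W^{1/2}U=C_\perp T+O_P(\epsilon),\qquad (C_\circ^TA)^{-1}=O_P(n^{-1/2}).
\end{equation}
The singular values of $\hat W^{1/2}U$ are bounded below, so the projection $\hat P$ onto its column space satisfies $\norm{P_{C_\perp}^\perp\hat P}_F=O_P(\epsilon)$. Since $\hat P$ and $P_{C_\perp}$ have the same rank, this norm equals $\norm{(I-\hat P)P_{C_\perp}}_F$. The column space of $\hat C_\perp^{(k)}$ contains the range of $\hat P$, and \eqref{eq:space} follows.\qed

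\subsection{Proofs of Proposition~\ref{pr:identity} and Lemma~\ref{le:R}}

\begin{proof}[Proof of Proposition~\ref{pr:identity}]
Since $\hat C_\perp=\hat W^{1/2}U$ and $A^TGA=I_K$, the definitions \eqref{eq:corrconf} reduce to
\[
\hat L=YA,\qquad \hat L^T\hat L-pI_K=p\Lambda,\qquad
\hat\Omega\Lambda=(X^TG^{-1}X)^{-1}X^TG^{-1}SA,\qquad \hat C=X\hat\Omega+GA .
\]
By \eqref{eq:Pi}, $I_n=X(X^TG^{-1}X)^{-1}X^TG^{-1}+GQ\hat W^{-1}Q^T$. Apply both sides to $(S-G)A$. The first term gives $X\hat\Omega\Lambda$, because $X^TA=0$. The second gives $GQ\hat W^{-1/2}U\Lambda=GA\Lambda$, by the eigenvector equation.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{le:R}]
Use the notation of Section~\ref{ss:icase} with $k=K$. We showed there that $\Lambda$ and $C_\circ^TA$ are invertible with high probability. Let
\[
Z=(C_\circ^TA)^{-1}\Psi^{-1}=O_P(n^{1/2}/\gamma),\qquad H=\Lambda Z .
\]
By Proposition~\ref{pr:identity}, $\hat CH=(S-G)AZ$. Substituting \eqref{eq:split} and then \eqref{eq:Co} gives the exact formula
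\begin{equation}\label{eq:R}
R=X\beta^TL^++E^TL^++\bigl(\Delta+p^{-1}X\beta^TP_L^\perp E\bigr)AZ .
\end{equation}
Here $\norm{A}\lesssim1$. By \eqref{eq:sub} and \eqref{eq:theta}, $A=A_*T+O_P(\eta+n^{-1})$, where $A_*=Q\bar W^{-1}C_\perp$ is non-random and has norm $\lesssim n^{1/2}$.

Let $\alpha=n^{1/2}\eta^2$ and $\kappa=n^{3/2}s/\gamma$, both of which tend to zero. Assumption~\ref{as:sparse} gives $\norm{\beta^TL}\lesssim ps$ and $\norm{\beta}_F^2\lesssim ps$. Multiplying norms, and using \eqref{eq:mom}, \eqref{eq:N} and \eqref{eq:theta}, shows that the following pieces of \eqref{eq:R} are $o_P(1)$:
\begin{align*}
X\beta^TL^+&=O(n^{1/2}\cdot ps\cdot\eta^2)=O(\kappa),\\
p^{-1}X\beta^TP_L^\perp EAZ&=O_P\{p^{-1}n^{1/2}\cdot(nps)^{1/2}\cdot n^{1/2}/\gamma\}=O_P\{(\alpha\kappa)^{1/2}\},\\
(\bar V-G-p^{-1}E^TP_LE)AZ&=O_P\{(n^{-1}+n/p)\,n^{1/2}/\gamma\}=O_P(n^{-1/2}+\alpha),\\
(N-\bar V)(A-A_*T)Z&=O_P\{(n/p)^{1/2}(\eta+n^{-1})\,n^{1/2}/\gamma\}=O_P(\alpha+n^{-1/2}).
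\end{align*}
What is left is $E^TL^++(N-\bar V)A_*TZ$, a sum over units. Since $\norm{e_g}=O_P(n^{1/2})$, the term for unit $g$ is
\[
e_g\ell_g^T(L^TL)^{-1}+p^{-1}(e_ge_g^T-V_g)A_*TZ=O_P(\alpha).
\]
Therefore $R=\Xi_1+\Xi_2(\gamma TZ)+o_P(1)$, where $\gamma TZ=O_P(1)$ and
\[
\Xi_1=\sum_{i\neq g}e_i\ell_i^T(L^TL)^{-1},\qquad
\Xi_2=(p\gamma)^{-1}\sum_{i\neq g}(e_ie_i^T-V_i)A_* .
\]
These two matrices are independent of $e_g$. For every non-random unit vector $u$, \eqref{eq:mom} gives
\[
\E\norm{u^T\Xi_1}^2\lesssim\eta^2,\qquad \E\norm{u^T\Xi_2}^2\lesssim n/(p\gamma^2)\lesssim\eta^2 .
\]
Summing over an orthonormal basis gives $\Xi_j=O_P(n^{1/2}\eta)=o_P(n^{1/4})$, which proves the first claim.

Let $w$ be a column of $(X,P_X^\perp C,e_g)$, so that $\E\norm{w}^2\lesssim n$. Conditioning on $e_g$ gives $\E\norm{w^T\Phi\,\Xi_j}^2\lesssim n\eta^2\norm{\Phi}^2$ for non-random $\Phi$. By Lemma~\ref{le:unif}, applied to each entry, $w^TV(\theta)^{-1}\Xi_j=O_P(n^{1/2}\eta)$ uniformly on $\Theta_*$. The $o_P(1)$ part of $R$ contributes $\norm{w}\,o_P(1)=o_P(n^{1/2})$. This proves the second claim.
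\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}

Let
\[
D=(X,P_X^\perp C),\qquad \tilde D=D+(0,R),\qquad \tilde e=e_g-R\ell_g,\qquad
\Gamma=\bigl(I_d,\;-(X^TX)^{-1}X^TC\bigr).
\]
The singular values of $D$ are of order $n^{1/2}$, and by Lemma~\ref{le:R} so are those of $\tilde D$ with high probability. The matrices $\tilde D$ and $\hat D$ have the same column space, and $y_g=X\beta_g+\hat CH\ell_g+\tilde e$. Define
\[
\cI(\theta)=n^{-1}D^TV(\theta)^{-1}D,\qquad z(\theta)=n^{-1/2}D^TV(\theta)^{-1}e_g,
\]
and define $\tilde\cI$ and $\tilde z$ likewise from $\tilde D$ and $\tilde e$. When a vector $\tilde Da$ is written in terms of the columns of $(X,\hat C)$, the coefficient of $X$ is $\Gamma a$. The same holds for $Da$ and $(X,C)$. Hence
\begin{equation}\label{eq:gls}
\begin{aligned}
n^{1/2}(\hat\beta_g-\beta_g)&=\Gamma\,\tilde\cI(\hat v_g)^{-1}\tilde z(\hat v_g),&\qquad
\hat M_n&=\Gamma\,\tilde\cI(\hat v_g)^{-1}\Gamma^T,\\
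n^{1/2}(\hat\beta_g^{\rm or}-\beta_g)&=\Gamma\,\cI(v_g)^{-1}z(v_g),&
M_n&=\Gamma\,\cI(v_g)^{-1}\Gamma^T .
\end{aligned}
\end{equation}
On $\Theta_*$, $\cI$ is uniformly Lipschitz and has eigenvalues of order one. By Lemma~\ref{le:unif}, $z$ has supremum norm and Lipschitz constant $O_P(1)$. Expanding the products and applying Lemma~\ref{le:R}, with $n^{-1/2}\norm{R}^2=o_P(1)$ for the quadratic terms, gives
\begin{equation}\label{eq:close}
\sup_{\Theta_*}\norm{\tilde\cI-\cI}=o_P(1),\qquad \sup_{\Theta_*}\norm{\tilde z-z}=o_P(1).
\end{equation}

We next treat $\hat v_g$. Since $\Pi_{\hat D}(\theta)y_g=\Pi_{\hat D}(\theta)\tilde e$, \eqref{eq:Pi} and Lemma~\ref{le:R} give, uniformly on $\Theta_*$,
\begin{align*}
y_g^T\Pi_{\hat D}(\theta)y_g&=\tilde e^TV(\theta)^{-1}\tilde e-\tilde z(\theta)^T\tilde\cI(\theta)^{-1}\tilde z(\theta)
=e_g^TV(\theta)^{-1}e_g+o_P(n^{1/2}),\\
\Tr\{V_g\Pi_{\hat D}(\theta)\}&=\Tr\{V_gV(\theta)^{-1}\}+O(1).
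\end{align*}
Apply Lemma~\ref{le:unif} to $\varphi(\Phi)=e_g^T\Phi e_g-\Tr(V_g\Phi)$, for which $\sigma_n\lesssim n^{1/2}$. It follows that $\Tr\{(y_gy_g^T-V_g)\Pi_{\hat D}(\theta)\}=O_P(n^{1/2})$ uniformly on $\Theta_*$. Lemma~\ref{le:reml} now gives $n\norm{\hat v_g-v_g}^2=O_P(n^{1/2})$, which proves \eqref{eq:mainV}.

Combining this with \eqref{eq:close} and the Lipschitz bounds,
\[
\tilde\cI(\hat v_g)^{-1}=\cI(v_g)^{-1}+o_P(1),\qquad \tilde z(\hat v_g)=z(v_g)+o_P(1).
\]
The formula for $M_n$ in \eqref{eq:gls} implies $\norm{M_n^{-1/2}\Gamma}^2\leq\norm{\cI(v_g)}\lesssim1$. Subtracting the two rows of \eqref{eq:gls} therefore proves \eqref{eq:mainb} and \eqref{eq:mainM}.

If $\norm{C}=O(n^{1/2})$, then $\Gamma$ is bounded and $\Gamma\Gamma^T\succeq I_d$, so the eigenvalues of $M_n$ are of order one. Then \eqref{eq:MN} follows with $\xi=n^{1/2}M_n^{-1/2}(\hat\beta_g^{\rm or}-\beta_g)$.\qed

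\medskip
MN also allow $K=0$. The argument above then applies with $\tilde D=D=X$ and $\tilde e=e_g$.

\subsection{The starting value when $k=K=1$}\label{ss:start}

MN's proofs treat every variance estimate as a point of $\Theta_*$, including $\hat\theta^{(0)}$. With that convention this section can be skipped. Their stated assumption mentions only the estimates from step (2), so we verify \eqref{eq:resid} for $k=K=1$ without it. All bounds below hold with high probability.

By \eqref{eq:split} and \eqref{eq:N}, $Q^TSQ=ff^T+N_0$, where $f=\Psi^{1/2}Q^TC_\circ$, $\norm{f}^2\asymp\gamma\lesssim n$ and $N_0=\bar W+o_P(1)$. Let $\theta_0=\hat\theta^{(0)}$, and let $\lambda_i$ be the eigenvalues of $W_0=W(\theta_0)$. Then
\[
\sum_i\{\log\lambda_i+(2c\lambda_i)^{-1}\}\leq\cL(\theta_0;X,S)\leq\cL(\bar\theta;X,S)\lesssim n .
\]
The summands are bounded below. By \eqref{eq:ident} and $\norm{W_0}\lesssim\norm{\theta_0}$, a fixed positive fraction of the $\lambda_i$ are $\gtrsim\norm{\theta_0}$. Hence $\norm{\theta_0}\lesssim1$ and $\norm{W_0}\lesssim1$.

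Let $J=\bar W^{1/2}W_0^{-1}\bar W^{1/2}$ have eigenvalues $\mu_i$. The derivative of the criterion at $\theta_0$ in the direction $\bar\theta-\theta_0$ is non-negative, which says that
\[
\sum_i(\mu_i-1)^2\leq-\Tr\{(J^2-J)\bar W^{-1/2}(ff^T+N_0-\bar W)\bar W^{-1/2}\}.
\]
Since $\mu^2-\mu\geq-1/4$ and $|\mu^2-\mu|\leq2(\mu-1)^2+1$, we get $\sum_i(\mu_i-1)^2\lesssim\gamma+o_P(n)$.

Along the $n$ for which $\gamma\leq n^{3/4}$, \eqref{eq:ident} and $\norm{W_0}\lesssim1$ give $n\norm{\theta_0-\bar\theta}^2\lesssim\sum_i(\mu_i-1)^2=o_P(n)$. So $\theta_0\in\Theta_*$, and Section~\ref{ss:icase} applies.

Along the remaining $n$, use $\norm{W_0^{-1}}\lesssim\max_i\mu_i\lesssim n^{1/2}$. Let $x$ be a unit vector proportional to $W_0^{-1}C_1(\theta_0)$. It maximizes $x^TQ^TSQx/x^TW_0x$, and comparing it with $f$ gives
\[
(f^Tx)^2+x^TN_0x\geq\frac{\norm{f}^2}{\norm{W_0}\,\norm{W_0^{-1}}}\gtrsim\gamma n^{-1/2}\to\infty .
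\]
Thus $|f^Tx|\geq1$. The vector $Q^TSQx=f(f^Tx)+N_0x$ is a multiple of $C_1(\theta_0)$, so $f$ lies within distance $\norm{N_0}$ of the span of $C_1(\theta_0)$. Therefore $\norm{Q_{D_1}^TSQ_{D_1}}\leq\norm{N_0}^2+\norm{N_0}=O_P(1)$, which is \eqref{eq:resid}.\qed

\end{document}
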